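# An ergodic condition for estimating the missing mass in logarithmic density under tails of geometric order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turing's formula is inconsistent in relative error under a fixed distribution $\{p_k\}$ whose hazards are bounded away from 0 and 1. This paper studies closed families with such uniform hazard bounds that are preserved by conditioning on the tail. A bounded relative risk is averaged over sample sizes $n$ with weights $1/n$. One randomised estimator, which uses the category labels but no knowledge of the family, attains the exact asymptotic minimax risk of every such family. For families of finite box dimension, this risk is zero if and only if every stationary prior is carried by a set of hazard sequences separated by an explicit series. In any dimension, zero topological entropy is sufficient. It is also necessary when the hazards take finitely many values. Zero risk gives consistency along a set of sample sizes of logarithmic density one. Natural density one is shown to be unattainable, even on the class where $p_{k+1}/p_k\to1/2$.

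**Keywords:** Turing's formula; missing mass; adaptive minimax estimation; topological entropy

**AMS Subject Classifications:** Primary: 62G05, 62G20, 62C20; Secondary: 37A35

## 1. Introduction

Let $\xi_1,\xi_2,\ldots$ be independent observations from a fixed distribution $p=\{p_k;k\ge1\}$ with every $p_k>0$. Write $X_k$ for the count of category $k$ among the first $n$ observations, and $N_r$ for the number of categories with count $r$. The quantity to be estimated is the missing mass
$$\pi_n=\pi_n(p)=\sum_k p_k1[X_k=0],$$
the chance that the next species or word will be new. Since $\pi_n$ tends to zero, we call an estimator *consistent* when its ratio to $\pi_n$ tends to one in probability.

The standard estimator is Turing's formula $T_n=N_1/n$, published by Good [1]. Esty [2] found a normal law for it when $p$ varies with $n$, and Zhang and Huang [3] found one for fixed $p$. Necessary and sufficient conditions followed in Zhang and Zhang [4] and Chang and Grabchak [5]. Consistency under sufficiently heavy tails was proved by Ohannessian and Dahleh [6] and Ben-Hamou, Boucheron and Ohannessian [7]. The formula is also minimax to first order for squared error over all distributions [8].

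These results give no relative accuracy under geometric tails, where $\pi_n$ is of order $1/n$ and Turing's formula is inconsistent [6]. Zhang and Huang single out this regime and conjecture that any non-degenerate limit law of the error is non-Gaussian. We do not study that law. We take up the question behind it: when can the missing mass of such a distribution be estimated at all, and by what?

The closest earlier work is that of Mossel and Ohannessian [9]. They show that no estimator is consistent on a certain family of perturbed geometric distributions; see also Ayed et al. [10]. They also show that a plug-in estimator is consistent on the geometric family itself, and they ask for a description of the families that admit a consistent estimator.

To state our results, define the tails and hazards
$$t_k=\sum_{j>k}p_j,\qquad v_k=p_k/t_{k-1},$$
so that $t_k=\prod_{j\le k}(1-v_j)$. For $0<a<b<1$, let $\mathcal G(a,b)$ consist of the distributions with all hazards in $[a,b]$. Let $Sp=\{p_{k+1}/t_1;k\ge1\}$ be the law of $\xi_1-1$ given $\xi_1>1$. On hazard sequences, $S$ is the shift.

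A *model* is a non-empty set $\mathcal P$, contained in some $\mathcal G(a,b)$ and closed in total variation, with $S\mathcal P\subset\mathcal P$. A model is therefore a dynamical system. For the logarithmically averaged risk defined in Section 2, we prove the following.

1. One randomised estimator $\hat\pi$ attains the exact asymptotic minimax risk on every model.
2. For a model of finite box dimension, this risk is zero exactly when an explicit separation condition holds for its stationary priors.
3. The risk is zero for every model of zero topological entropy. The converse holds when the hazards take finitely many values, but not in general.

The estimators in these statements may use the labels $k$. The first statement also has a version for label-free estimators and models of non-increasing distributions.

Zero risk gives consistency along a set of sample sizes of logarithmic density one. This is weaker than the consistency along all $n$ considered in [9]. Our impossibility results therefore apply to both notions, and our positive results to the weaker one.

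Several ideas are borrowed. Keeping only the exceedances of a threshold is standard in extreme value theory [11]. Exponential weighting [12] and competition with all finite rules [13] come from universal prediction. Furstenberg [14] linked zero entropy to noise filtering, and Blanchard, Host and Ruette [15] linked positive entropy to asymptotic pairs of orbits. Lalley and Nobel [16] used homoclinic pairs to prove that denoising can be impossible, and our necessity argument is of the same kind.

Section 2 explains the choice of risk. Section 3 constructs $\hat\pi$ and collects the lemmas. Section 4 contains the theorems, and Section 5 some remarks. Three longer proofs are in Appendix A.

## 2. A note on consistency at every sample size

Our loss is $\ell(x,y)=|x-y|/(x+y)$, with $\ell(0,0)=0$. For positive arguments it equals $\tanh(|\log(x/y)|/2)$. It is a scale-invariant metric on $[0,\infty)$, bounded by 1. An estimator $\delta$ is a sequence of statistics $\delta_n\ge0$, each a function of $\xi_1,\ldots,\xi_n$ and of auxiliary variables independent of the data. Put
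$$r_n(\delta,p)=E_p\,\ell(\delta_n,\pi_n).$$
Consistency at $p$ means that $r_n(\delta,p)\to0$.

Throughout, $\mathcal G=\mathcal G(a,b)$, and $C$ denotes constants depending only on $a$ and $b$. Primes mark quantities belonging to a second distribution $p'$. The masses $\pi_n(p)$ and $\pi_n(p')$ are always computed from the same sample.

Three elementary facts will be used repeatedly. First, by Scheffé's lemma, total variation on $\mathcal G$ induces the product topology on hazards. Thus $\mathcal G$ is compact. Moreover $r_n(\delta,\cdot)$ is continuous on $\mathcal G$, because $\pi_n(p)$ is positive and continuous in $p$ for each sample.

Second, the chain rule for Kullback–Leibler divergence gives, on $\mathcal G$,
$$\mathrm{KL}(p\|p')=\sum_k t_{k-1}\mathrm{KL}\big(\mathrm{Ber}(v_k)\|\mathrm{Ber}(v'_k)\big)\le C\sum_k t_k(v_k-v'_k)^2.\tag{2.1}$$

Third, for any two laws and any event $E$,
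$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{2.2}$$
Along a sequence with bounded divergence, convergence in probability under $Q$ therefore implies the same under $P$.

The next result shows that consistency along all $n$ fails already for the most regular non-parametric class one might try.

**PROPOSITION 2.1** *For every estimator $\delta$ there is a $p\in\mathcal G(1/2,3/4)$ with $v_k\to1/2$, and hence $p_{k+1}/p_k\to1/2$, such that*
$$\bar r_N(p)=\frac1N\sum_{N\le n<2N}r_n(\delta,p)$$
*does not tend to zero. In particular, $\delta$ is not consistent at $p$ along any set of natural density one.*

*Proof* We may assume that $\bar r_N(p)\to0$ for every $p\in\mathcal G(1/2,3/4)$ whose hazards eventually equal $1/2$. Fix such a $p$ and an integer $m\ge1$. For large $k$, form $p'$ by changing $v_{k+1},\ldots,v_{k+m}$ from $1/2$ to $1-2^{-1-1/m}$. Then $p'_i=p_i/2$ for $i>k+m$.

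Put $N=\lceil2/t'_{k+m}\rceil$ and draw $n$ uniformly from $\{N,\ldots,2N-1\}$. For $i\le k+m$ we have $p'_i\ge2^{k+m-i}t'_{k+m}$. Under $p'$, all these categories are therefore observed with probability at least $1-\sum_{j\ge1}e^{-2^j}>3/4$. On that event $\ell(\pi_n(p),\pi_n(p'))=1/3$.

By (2.1), $2N\,\mathrm{KL}(p'\|p)$ stays bounded as $k\to\infty$. Since $\ell(\delta_n,\pi_n(p))\to0$ in probability under $p$, the same holds under $p'$. The triangle inequality gives $\bar r_N(p')>1/5$ for large $k$. By continuity, this inequality survives all changes to sufficiently late hazards.

Apply this step successively with $m=1,2,\ldots$, each time far enough out to preserve the earlier inequalities. The limiting distribution has $v_k\to1/2$ and $\bar r_N>1/5$ infinitely often. ■

We therefore give equal weight to equal intervals of $\log n$. With $h_N=\sum_{n\le N}1/n$, define
$$R_N(\delta,p)=\frac1{h_N}\sum_{n\le N}\frac{r_n(\delta,p)}n,\qquad R(\delta,p)=\limsup_{N\to\infty}R_N(\delta,p).$$
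Since $r_n$ is bounded, $R(\delta,p)=0$ exactly when $\delta$ is consistent at $p$ along a set of logarithmic density one. A model $\mathcal P$ is *estimable* if some $\delta$ has $R(\delta,p)=0$ for all $p\in\mathcal P$.

## 3. Preliminary results

Write $k^*=\max_{i\le n}\xi_i$ and $\Delta_k=\log(t_{k-1}/t_k)$. On $\mathcal G$ we have $a\le\Delta_k\le C$. The event in part (3) below is the one used in the lower bound of [9].

**LEMMA 3.1** *Let $p\in\mathcal G$ and $x>0$.*

1. *$P(nt_{k^*}<x)\le x/(1-b)$ and $P(nt_{k^*}>x)\le e^{-x}$.*
2. *The probability that some category $k$ with $nt_k\ge x$ is unobserved is at most $C/x$.*
3. *Let $A>1$. There are $c_A>0$ and $k_A$, depending only on $A,a,b$, such that if $k\ge k_A$ and $1/A\le nt_k\le A$, then the observed categories are exactly $1,\ldots,k$ with probability at least $c_A$.*
4. *$\sum_{n\ge1}n^{-1}P(\max_{i\le n}\xi_i=k)=\Delta_k$.*

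*Proof* (1) If $k\ge1$ is the first index with $nt_k<x$, then $P(k^*\ge k)\le nt_{k-1}\le x/(1-b)$. If $k$ is the last index with $nt_k>x$, then $P(k^*\le k)=(1-t_k)^n\le e^{-x}$.

(2) We have $P(X_k=0)\le1/(np_k)\le1/(ant_k)$, and these bounds sum geometrically.

(3) For large $k$, the event $k^*\le k$ has probability at least $e^{-2A}$. Given this event, the observations are independent, and each category $i\le k$ has probability at least
$$p_i\ge a(1-a)^{i-k}/(An).$$
Choose $d=d(A,a)$ so that the first half of the sample covers $1,\ldots,k-d$ with probability at least $1/2$. Split the second half into $d$ nearly equal blocks. The $j$th block contains category $k-j+1$ with probability bounded below, and the blocks are independent.

(4) The probability is $(1-t_k)^n-(1-t_{k-1})^n$, and $\sum_n(1-t)^n/n=-\log t$. ■

*Remark 3.1* Apply part (3) to both halves of the sample, with the same $k$. Then $N_1=0$ with probability bounded below, so $\liminf_n r_n(T,p)>0$ for every $p\in\mathcal G$. Logarithmic averaging does not rescue Turing's formula.

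**LEMMA 3.2** *For $p,p'\in\mathcal G$, put $\eta_k=|\sqrt{t_k}-\sqrt{t'_k}|$ and $H^2(p,p')=\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2$. Then*
$$t_k(v_k-v'_k)^2\le8(\eta_{k-1}^2+\eta_k^2),\qquad \sum_k\eta_k^2\le CH^2(p,p').$$
*Consequently $\mathrm{KL}(p\|p')\le C\|p-p'\|_1$.*

*Proof* The first bound follows from
$$\sqrt{t_{k-1}}\,\big|\sqrt{1-v_k}-\sqrt{1-v'_k}\big|\le\eta_{k-1}+\eta_k.$$
For $j>k$ we have $p_j\le t_k(1-a)^{j-k-1}$, and likewise for $p'$. Dividing $|t_k-t'_k|\le\sum_{j>k}|p_j-p'_j|$ by $\sqrt{t_k}+\sqrt{t'_k}$ gives
$$\eta_k\le\sum_{j>k}(1-a)^{(j-k-1)/2}\big|\sqrt{p_j}-\sqrt{p'_j}\big|.$$
Young's convolution inequality yields the second bound. The last follows from (2.1) and $H^2\le\|p-p'\|_1$. ■

The missing mass is not observed, but later observations reveal what it was. Estimators can therefore be scored in hindsight and combined.

**LEMMA 3.3** *For any estimators $\delta^1,\delta^2,\ldots$ there is an estimator $\hat\delta$, not depending on $a$ or $b$, such that for all $i$, all $N\ge2$ and all $p\in\mathcal G$,*
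$$R_N(\hat\delta,p)\le R_N(\delta^i,p)+C\left\{\frac{i^3}{\log N}+(\log N)^{-1/6}\right\}.$$

The proof is in Appendix A.

Next we convert a rule for samples of size at most $L$ into a rule for all sample sizes. Given $\delta$ and an integer $L\ge2$, define the *trimmed estimator* $\delta^{[L]}$ as follows.

- Draw $U$ uniformly from $[0,\log L]$.
- Let $Y_k=\#\{i\le n:\xi_i\ge k\}$ and $K=\#\{k\ge1:Y_k>e^U\}$.
- Keep the observations exceeding $K$, subtract $K$ from each, and let $M$ be their number.
- If $1\le M\le L$, report $M/n$ times the value of $\delta_M$ on these observations. Otherwise report zero.

Put $\kappa(s)=\#\{k\ge1:t_{k-1}>e^{-s}\}$. This function takes the values $k=1,2,\ldots$ on consecutive intervals of length $\Delta_k$. Let $\mu_{N,p}$ be the law of $S^{\kappa(s)}p$ when $s$ is uniform on $[0,\log N]$.

**LEMMA 3.4** *For every $\delta$, all $N\ge L\ge2$ and all $p\in\mathcal G$,*
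$$R_N(\delta^{[L]},p)\le\int R_L(\delta,q)\,\mu_{N,p}(dq)+\frac C{\log L}+\frac{h_L}{h_N}.$$

The proof is in Appendix A.

Call an estimator *elementary* if it is zero on all but finitely many samples, and on each remaining sample it takes finitely many rational values with rational probabilities. There are countably many such rules. **We define $\hat\pi$ by applying Lemma 3.3 to a list of all $\delta^{[L]}$ with $\delta$ elementary and $L\ge2$.** The definition involves neither a model nor the bounds $a,b$.

**COROLLARY 3.1** *For every estimator $\delta$ and every $L\ge2$,*
$$\limsup_{N\to\infty}\ \sup_{p\in\mathcal G}\left\{R_N(\hat\pi,p)-\int R_L(\delta,q)\,\mu_{N,p}(dq)\right\}\le\frac C{\log L}.$$

*Proof* For elementary $\delta$, combine Lemmas 3.3 and 3.4. For general $\delta$, fix $\varepsilon>0$ and choose $J$ with $L(1-a)^J<\varepsilon$. Under any $q\in\mathcal G$, a sample of size at most $L$ has all its entries in $\{1,\ldots,J\}$ with probability at least $1-\varepsilon$.

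There are finitely many such samples. On each, the value of $\delta$ can be coupled, within expected $\ell$-distance $\varepsilon$, to a variable with finitely many rational values and rational probabilities. This gives an elementary $\delta'$ with $R_L(\delta',q)\le R_L(\delta,q)+2\varepsilon$ throughout $\mathcal G$. ■

We can now formulate the condition for estimability. A *stationary prior* on a model is an $S$-invariant Borel probability measure $\nu$ on it. Under $\nu$ the hazards form a stationary process. We extend this process to all $k\in\mathbb Z$ and keep the symbol $\nu$ for its law.

For $v\in[a,b]^{\mathbb Z}$, define $t_k(v)$ for all integers $k$ by $t_0=1$ and $t_k=(1-v_k)t_{k-1}$. These numbers grow exponentially as $k\to-\infty$. For $0<\beta\le1$, put
$$D_\beta(v,v')=\sum_{k\le0}t_k(v)^\beta(v_k-v'_k)^2.$$
Call $\nu$ *$\beta$-separated* if it gives probability one to a Borel set $G$ such that $D_\beta(v,v')=\infty$ for all distinct $v,v'\in G$.

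**CONDITION 3.1($\beta$)** *Every stationary prior on $\mathcal P$ is $\beta$-separated.*

The condition weakens as $\beta$ increases. To interpret it, place index 0 at the largest observed category. Roughly $t_k(v)$ observations then carry information about $v_k$. Thus $D_1$ measures the total information for telling $v$ from $v'$, like the series in Kakutani's dichotomy [17].

**LEMMA 3.5** *Let $\nu$ be a stationary prior. If $\int R_N(\delta,p)\,\nu(dp)\to0$ for some $\delta$, then $\nu$ is 1-separated.*

*Proof* For integers $j\ge1$ and $A\ge2$, put
$$u_{j,A}(p)=\sum_{n:\,1/A\le nt_j\le A}\frac{r_n(\delta,p)}n.$$
For fixed $A$, each $n$ occurs for boundedly many $j$, and indices $j\le J$ involve only $n\le A(1-b)^{-J}$. The hypothesis therefore gives $J^{-1}\sum_{j\le J}\int u_{j,A}\,d\nu\to0$. Choose $j_2<j_3<\cdots$ with $\int u_{j_A,A}\,d\nu\le2^{-A}$.

For a two-sided sequence $v$, let $p^j(v)$ be the distribution with hazards $v_{1-j},v_{2-j},\ldots$. Its tail beyond category $j+k$ is $t_k(v)/t_{-j}(v)$. By stationarity $p^j(v)$ has law $\nu$, so
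$$G=\{v:u_{j_A,A}(p^{j_A}(v))\to0\text{ as }A\to\infty\}$$
has probability one.

Suppose that $v,v'\in G$ and $D_1(v,v')<\infty$. Then $\sum_{k\le0}|v_k-v'_k|<\infty$, so $t_{-j}(v')/t_{-j}(v)$ tends to some $z\in(0,\infty)$.

Let $j=j_A$. For large $A$, the integers in $[t_{-j}(v),2t_{-j}(v)]$ occur in both $u_{j,A}(p^j(v))$ and $u_{j,A}(p^j(v'))$. The sum of their reciprocals tends to $\log2$. We can therefore choose $n=n_A$ among them with
$$r_n(\delta,p^j(v))+r_n(\delta,p^j(v'))\to0.$$
By (2.1),
$$n\,\mathrm{KL}\big(p^j(v)\|p^j(v')\big)\le C\{D_1(v,v')+1\}.$$
Hence (2.2) and the triangle inequality give $\pi_n(p^j(v))/\pi_n(p^j(v'))\to1$ in probability under $p^j(v)$.

Fix $k\in\mathbb Z$. By Lemma 3.1(3), the observed categories are exactly $1,\ldots,j+k$ with probability bounded below. On this event the ratio of missing masses is non-random and tends to $z\,t_k(v)/t_k(v')$. Thus $t_k(v')=z\,t_k(v)$ for every $k$, which implies $v=v'$. ■

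A model is *finite-dimensional* if, for some $d$, it contains $\varepsilon$-nets in $\|\cdot\|_1$ of size $O(\varepsilon^{-d})$ as $\varepsilon\to0$. Examples are models with a Hölder parametrisation by a bounded Euclidean set, and models with finitely many hazard values.

**LEMMA 3.6** *Let $\nu$ be a $\beta$-separated stationary prior on a model $\mathcal P$. Suppose that $\beta<1$, or that $\beta=1$ and $\mathcal P$ is finite-dimensional. Then $\int R_N(\delta,p)\,\nu(dp)\to0$ for some estimator $\delta$.*

The proof is in Appendix A.

## 4. Main results

Say that a distribution $p$ is *attracted* to $\mathcal P$ if the total variation distance from $S^kp$ to $\mathcal P$ tends to zero. No rate is required.

**THEOREM 4.1** *The estimator $\hat\pi$ has the following properties for every model $\mathcal P$.*

(a) *The two limits below exist, and*
$$\lim_N\sup_{p\in\mathcal P}R_N(\hat\pi,p)=\lim_N\inf_\delta\sup_{p\in\mathcal P}R_N(\delta,p)=\inf_\delta\sup_{p\in\mathcal P}R(\delta,p).$$
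*Denote the common value by $\rho(\mathcal P)$.*

(b) *$R(\hat\pi,p)\le\rho(\mathcal P)$ for every $p$ attracted to $\mathcal P$.*

(c) *For every estimator $\delta$, the set $\{p\in\mathcal P:R(\delta,p)<R(\hat\pi,p)\}$ is null under every stationary prior.*

*Proof* (a) Put $\rho_L=\inf_\delta\sup_{\mathcal P}R_L(\delta,\cdot)$. For $p\in\mathcal P$, the measure $\mu_{N,p}$ is carried by $\mathcal P$. Corollary 3.1 gives
$$\limsup_N\rho_N\le\limsup_N\sup_{\mathcal P}R_N(\hat\pi,\cdot)\le\rho_L+C/\log L.$$
Taking the lower limit in $L$ shows that both limits exist and have a common value $\rho$.

Clearly $\sup_{\mathcal P}R(\hat\pi,\cdot)\le\rho$. For the reverse bound, choose $p^{(N)}\in\mathcal P$ with $R_N(\hat\pi,p^{(N)})\to\rho$. Along a subsequence, $\mu_{N,p^{(N)}}$ converges weakly to a law $\mu$ on $\mathcal P$. Corollary 3.1 and continuity give, for every $\delta$ and $L$,
$$\rho\le\int R_L(\delta,q)\,\mu(dq)+C/\log L.\tag{4.1}$$
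Let $L\to\infty$. The reverse Fatou lemma yields $\rho\le\sup_{\mathcal P}R(\delta,\cdot)$.

(b) After widening $[a,b]$, we may assume that $p\in\mathcal G$. Uniform continuity gives
$$\limsup_kR_L(\delta,S^kp)\le\sup_{\mathcal P}R_L(\delta,\cdot).$$
Corollary 3.1 then gives $R(\hat\pi,p)\le\rho_L+C/\log L$. Let $L\to\infty$.

(c) By ergodic decomposition, it suffices to treat an ergodic prior $\nu$. For continuous $f$, the ergodic theorem gives, for $\nu$-almost every $p$,
$$\int f\,d\mu_{N,p}\longrightarrow\frac{\int\Delta_1(q)f(Sq)\,\nu(dq)}{\int\Delta_1\,d\nu}=:\int f\,d\tilde\nu.$$
The law $\tilde\nu$ is equivalent to $\nu$, because $\Delta_1$ is bounded above and away from zero.

Combine $\delta$ and $\hat\pi$ by Lemma 3.3, and apply Corollary 3.1 to the resulting estimator. Letting $L\to\infty$ gives, for almost every $p$,
$$R(\hat\pi,p)\le\int\min\{R(\delta,q),R(\hat\pi,q)\}\,\tilde\nu(dq).$$
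Let $\rho^*$ be the essential supremum of $R(\hat\pi,\cdot)$. Then $\rho^*\le\int\min\{R(\delta,\cdot),\rho^*\}\,d\tilde\nu$. This forces $R(\delta,\cdot)\ge\rho^*$ almost everywhere. ■

In particular, $\mathcal P$ is estimable exactly when $\rho(\mathcal P)=0$. In that case the averaged risk of $\hat\pi$ tends to zero uniformly on $\mathcal P$, and at every distribution attracted to $\mathcal P$. The next theorem says when this happens.

**THEOREM 4.2** *Let $\mathcal P$ be a model.*

(a) *If $\mathcal P$ is finite-dimensional, it is estimable if and only if Condition 3.1(1) holds.*

(b) *In any dimension, Condition 3.1(1) is necessary for estimability, and Condition 3.1($\beta$) for some $\beta\in(0,1)$ is sufficient.*

*Proof* Necessity follows from dominated convergence and Lemma 3.5.

For sufficiency, take $p^{(N)}$ and $\mu$ as in (4.1), and put $J=\lceil a^{-1}\log N\rceil$. Let $\nu_N$ be the empirical law of $Sp^{(N)},\ldots,S^Jp^{(N)}$. Since $\kappa(\log N)\le J$ and $\Delta_k\le C$, we have $\mu_{N,p^{(N)}}\le C\nu_N$.

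Along a further subsequence, $\nu_N$ converges weakly to a law $\nu$ on $\mathcal P$. This law is stationary, because $S$ is continuous and changes $\nu_N$ by at most $2/J$ in total variation. By (4.1),
$$\rho(\mathcal P)\le C\int R_L(\delta,q)\,\nu(dq)+C/\log L$$
for every $\delta$ and $L$. Choose $\delta$ by Lemma 3.6 and let $L\to\infty$. ■

The condition can often be decided by counting. We use the variational principle [18, Theorem 8.6]: the topological entropy of a continuous map of a compact metric space is the supremum of the entropies of its invariant probability measures. When the hazards take finitely many values, the topological entropy of $S$ on $\mathcal P$ is
$$\lim_{k\to\infty}k^{-1}\log\#\{(v_1,\ldots,v_k):p\in\mathcal P\}.$$

**THEOREM 4.3** *Every model of zero topological entropy is estimable. A model whose hazards take values in a finite set is estimable if and only if its topological entropy is zero.*

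*Proof* Suppose that the topological entropy is zero, and let $\nu$ be a stationary prior. For each $x$, the binary process $1[v_k>x]$ has zero entropy. Almost surely, each of its terms is therefore a fixed measurable function of the preceding terms. Also,
$$\int_{\mathbb R}\sum_{j\ge1}\nu(|v_{-j}-x|\le j^{-2})\,dx<\infty.$$
By the Borel–Cantelli lemma, there is a countable dense set of $x$ for each of which, almost surely, $|v_{-j}-x|>j^{-2}$ for all large $j$. Let $G$ be a set of probability one on which both properties hold for all these $x$.

If $v,v'\in G$ and $D_{1/2}(v,v')<\infty$, then $|v_{-j}-v'_{-j}|$ decays exponentially. For each chosen $x$, the two binary sequences thus agree at all sufficiently negative indices. By induction they agree everywhere. Since the chosen $x$ are dense, $v=v'$. Condition 3.1(1/2) holds, and Theorem 4.2 applies.

Conversely, suppose that the hazards take finitely many values and the model is estimable. Every stationary prior is then carried by a set in which no two distinct sequences share $(v_k)_{k\le0}$. The conditional law of $v_1$ given these coordinates is therefore almost surely a point mass. So every stationary prior has entropy zero, and the variational principle completes the proof. ■

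*Example 4.1* The geometric distributions in $\mathcal G$ form a model on which $S$ is the identity. This model attracts every $p\in\mathcal G$ with $v_{k+1}-v_k\to0$. Hence $R(\hat\pi,p)=0$ whenever $p_{k+1}/p_k$ has a limit in $(0,1)$, however slow the convergence. By Proposition 2.1, no estimator achieves this with natural density in place of logarithmic density.

*Example 4.2* Let $f:\mathbb R\to(0,1)$ be continuous with period one, and let
$$v_k=f(\theta_0+\theta_1k+\cdots+\theta_dk^d).$$
As the coefficients range over $[0,1]$, these distributions form a model. At any fixed accuracy, the first $k$ hazards are determined by the coefficients to precision of order $k^{-d}$. The number of possibilities is polynomial in $k$, so the entropy is zero. Thus $R(\hat\pi,p)=0$, although $f$, $d$ and the coefficients are unknown and the hazards need not converge.

With a continuum of hazard values, positive entropy no longer decides the matter. The next example has a sharp threshold, and Theorem 4.2 settles the boundary case as well.

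*Example 4.3* Let $F(x)=a+2\min(x-a,b-x)$ be the tent map of $[a,b]$, and let $\mathcal P$ consist of the distributions with $v_{k+1}=F(v_k)$ for all $k$. Its entropy is $\log2$ for all $a<b$. **This model is estimable if and only if $a\ge3/4$.**

Suppose that $a\ge3/4$. Generate an observation as the first $k$ at which an independent uniform variable falls below $v_k$. Using the same uniforms for $p$ and $p'$ gives
$$\|p-p'\|_1\le2\sum_kt_{k-1}|v_k-v'_k|\le4|v_1-v'_1|,$$
so the model is finite-dimensional. Two distinct two-sided orbits of $F$ satisfy $|v_{-j}-v'_{-j}|\ge c2^{-j}$ for some $c>0$ and all large $j$. Since $t_{-j}\ge4^j$, we get $D_1(v,v')=\infty$.

Suppose that $a<3/4$. The inverse branches of $F$ are $g_0(x)=(a+x)/2$ and $g_1(x)=b-(x-a)/2$. Take independent Bernoulli($\varepsilon$) variables $\omega_k$, $k\in\mathbb Z$, and put
$$v_k=\lim_{m\to\infty}g_{\omega_k}\circ\cdots\circ g_{\omega_{k+m}}(a).$$
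This defines an ergodic stationary prior. As $\varepsilon\to0$, $v_0\to a$ in probability. For small $\varepsilon>0$ we therefore have $-E\log(1-v_0)<\log4$, and the ergodic theorem gives $\sum_{j\ge0}4^{-j}t_{-j}<\infty$ almost surely.

The variable $v_1$ is non-degenerate and depends only on $(\omega_k)_{k\ge1}$. By Fubini's theorem, every set of probability one contains two sequences with this summability property, the same $(\omega_k)_{k\le0}$, and different $v_1$. They satisfy $|v_{-j}-v'_{-j}|\le2^{-j}$, so $D_1(v,v')<\infty$. Condition 3.1(1) fails.

In species sampling the labels carry no meaning. Call an estimator *label-free* if it uses only the pattern of coincidences among the observations. Adaptation remains possible in that setting.

**THEOREM 4.4** *There is one randomised label-free estimator for which parts (a) and (b) of Theorem 4.1 hold for every model of non-increasing distributions. Here the infima are over label-free estimators, and $p$ in part (b) is non-increasing.*

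*Proof* In the trimming rule, keep instead the observations whose categories have $X_k\le e^U$. The proof of Lemma 3.4 applies to label-free $\delta$ with $Y_k=X_k$ and $y_k=p_k$, so that $\kappa(s)=\#\{k:p_k>e^{-s}\}$. Define elementary rules on coincidence patterns in place of samples. The construction in Lemma 3.3 preserves the label-free property. The proofs of Corollary 3.1 and Theorem 4.1(a),(b) then apply unchanged. ■

## 5. Concluding remarks

The normal law for heavy tails need not be given up. On $\mathcal G$ we have
$$E(N_1+2N_2)\le C\sum_k\min\{np_k,(np_k)^{-1}\}\le C.$$
Replacing $\hat\pi_n$ by $T_n$ whenever $N_1+2N_2>\log n$ therefore changes $r_n$ by at most $C/\log n$, and the theorems remain true. Under the hypotheses of [3, Theorem 4.3], the proof given there shows that $N_1+2N_2$ exceeds a positive power of $n$ with probability tending to one. The modified estimator then equals $T_n$ with probability tending to one and inherits its normal law.

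The estimator $\hat\pi$ shows what is achievable, but it is not a practical procedure. The remainders in Lemmas 3.3 and 3.4 decay only logarithmically, and a useful rule may occur very late in the list. The sufficiency statements in Theorems 4.2 and 4.3 use the labels and are not claimed for label-free estimators.

We close with two open problems.

1. Is Condition 3.1(1) sufficient for infinite-dimensional models? We conjecture that it is not.
2. What replaces the condition when the hazards tend to one, as for the Poisson distribution? The tails $S^kp$ then converge to a point mass, and the compactness used here is lost.

## Appendix A

*Proof of Lemma 3.3* For integers $s\ge2$, let $I_s=\{n:s^3\le\log n<(s+1)^3\}$. Then $\sum_{n\in I_s}1/n\le Cs^2$. Set $\hat\delta_n=0$ before the first block.

For $m\in I_s$, let $\tilde\pi_m$ be the fraction of $\xi_{m+1},\ldots,\xi_{sm}$ that fall in categories absent from the first $m$ observations. Given those observations, this is a binomial proportion with mean $\pi_m$. The missing mass is at least the tail beyond the sample maximum, so Lemma 3.1(1) gives
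$$E\ell(\tilde\pi_m,\pi_m)\le E\big[\{(s-1)m\pi_m\}^{-1/2}\big]\le Cs^{-1/2}.\tag{A1}$$

Put $g_m(i)=\ell(\delta^i_m,\tilde\pi_m)/m$. At sample size $n\in I_s$, report $\delta^i_n$, where $i\le s$ is drawn with probability
$$w_n(i)\propto\exp\Big\{-s^{-1}\sum_{m\in I_s,\ sm\le n}g_m(i)\Big\}.$$
These weights use only the first $n$ observations.

For the analysis, define $w_n^\circ$ in the same way but with the sum over all $m\in I_s$ with $m<n$. Let $W_n$ be its normalising constant. The additional terms lower each exponent by at most $\varepsilon_s=(1+\log s)/s$. Hence $w_n^\circ(i)\ge(1-\varepsilon_s)w_n(i)$, and
$$\sum_iw_n(i)g_n(i)\le\sum_iw_n^\circ(i)g_n(i)+\varepsilon_s/n.\tag{A2}$$

The inequality $e^{-x}\le1-x+x^2$ for $x\ge0$ gives
$$\log(W_{n+1}/W_n)\le-s^{-1}\sum_iw_n^\circ(i)g_n(i)+(sn)^{-2}.$$
The normalising constant starts at $s$ and is always at least each of its terms. Summing over an initial segment $I$ of $I_s$ therefore gives, for every realisation and each $i\le s$,
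$$\sum_{n\in I}\sum_jw_n^\circ(j)g_n(j)\le\sum_{n\in I}g_n(i)+s\log s+1.$$
Combine this with (A1), (A2) and the triangle inequality to obtain
$$\sum_{n\in I}\frac{r_n(\hat\delta,p)-r_n(\delta^i,p)}n\le Cs^{3/2}.$$
Sample sizes before block $\max(i,2)$ contribute at most $Ci^3$. Sum over $s\le(\log N)^{1/3}$ and divide by $h_N$. ■

*Proof of Lemma 3.4* Put $y_k=t_{k-1}$, so that $\kappa(s)=\#\{k:y_k>e^{-s}\}$. We use only three properties: $Y_k$ is binomial $(n,y_k)$, the sequence $y_k$ is non-increasing, and $at_{k-1}\le y_k\le t_{k-1}$.

Fix $n$ with $L\le n\le N$ and condition on $U=u$. Write $c=e^u$ and $\kappa=\kappa(\log n-u)$. The definition of $\kappa$ and the hazard bounds give
$$(1-b)c\le nt_\kappa\le c/a.\tag{A3}$$
Let $M'$ count the observations exceeding $\kappa$. It is binomial $(n,t_\kappa)$. Given $M'$, these observations, shifted by $\kappa$, are an independent sample from $S^\kappa p$. Let $\pi'$ be the missing mass of that sample.

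Let $B$ be the event that $1[Y_k>c]\ne1[ny_k>c]$ for some $k$. Let $B'$ be the event that some category $k\le\kappa$ is unobserved. Outside $B$, the trimmed estimator keeps exactly the observations exceeding $\kappa$. Outside $B'$, we have $\pi_n=t_\kappa\pi'$. Scale invariance and the triangle inequality give
$$\ell(\delta_n^{[L]},\pi_n)\le1_B+1_{B'}+1[M'>L]+\ell(M',nt_\kappa)+1[1\le M'\le L]\,\ell(\delta_{M'},\pi').\tag{A4}$$
The case $M'=0$ is covered by the fourth term, which then equals one.

By (A3), Lemma 3.1(2) and binomial moments, the second, third and fourth terms have total expectation at most $C(c^{-1}+c/L+c^{-1/2})$. The integral of this bound over $u\in[0,\log L]$ is at most $C$.

For the first term, put $\lambda=ny_k$. The set of $u\ge0$ for which category $k$ causes $B$ has length $|\log^+Y_k-\log^+\lambda|$. If $\lambda\le1$, the mean length is at most $\lambda$. If $\lambda>1$, split according to whether $Y_k\ge\lambda/2$. Chebyshev's inequality bounds the mean length by
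$$2\lambda^{-1/2}+4\lambda^{-1}\log\lambda\le6\lambda^{-1/2}.$$
Since the $t_k$ decrease geometrically,
$$\int_0^{\log L}P(B)\,du\le6\sum_k\min\{ny_k,(ny_k)^{-1/2}\}\le C.$$
The first four terms of (A4) therefore contribute at most $C/\log L$ to the risk.

For the last term, we use the identity
$$\sum_{n\ge m}\frac1n\binom nm t^m(1-t)^{n-m}=\frac1m,\qquad m\ge1,\ 0<t\le1,\tag{A5}$$
which follows by summing negative binomial probabilities. It says that binomial thinning preserves the weights $1/n$.

Average the last term of (A4) over $u$, substitute $s=\log n-u\in[0,\log N]$, and sum over $n$ with weights $1/n$. Enlarging the range of summation and using (A5) bounds the result by
$$\frac1{\log L}\int_0^{\log N}\sum_{m\le L}\frac{r_m(\delta,S^{\kappa(s)}p)}m\,ds=\frac{h_L\log N}{\log L}\int R_L(\delta,q)\,\mu_{N,p}(dq).$$
Divide by $h_N\ge\log N$ and use $h_L\le1+\log L$. The omitted sample sizes $n<L$ contribute at most $h_L/h_N$. ■

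*Proof of Lemma 3.6* Draw a two-sided sequence $v$ from $\nu$, and let $p$ have hazards $v_1,v_2,\ldots$. Independently draw $n\le N$ with probabilities $1/(nh_N)$, and take a sample of size $n$ from $p$. Draw $v'$ from the posterior law of $v$, conditionally independently of $v$ given the sample. Define $p'$ from $v'$ in the same way.

The estimator is $\delta_n=\pi_n(p')$, whose definition does not involve $N$. Jointly with the sample, $v$ and $v'$ have the same law. We must show that $\pi_n(p')/\pi_n(p)\to1$ in probability as $N\to\infty$.

*Step 1.* Put $\theta=(1-a)^{1-\beta}$, and let $\eta_k$ be as in Lemma 3.2. We claim that
$$Z=n\sum_{k=0}^{k^*}\theta^{k^*-k}\eta_k^2$$
is bounded in probability.

Suppose first that $\beta<1$. Let $M_k$ count the observations exceeding $k$, and put $f_k=|\sqrt{M_k}-\sqrt{nt_k}|$. Given $(v,n)$, we have $Ef_k^2\le\mathrm{Var}(M_k)/(nt_k)\le1$. For each non-random $J$, it follows that
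$$E\sum_{k=0}^J\theta^{J-k}f_k^2\le(1-\theta)^{-1}.$$
By Lemma 3.1(1), given $(v,n)$, the index $k^*$ lies with probability at least $1-\varepsilon$ in a non-random set whose size depends only on $\varepsilon,a,b$. Hence $\sum_{k=0}^{k^*}\theta^{k^*-k}f_k^2$ is bounded in probability. The corresponding sum for $v'$ has the same law. Since $\sqrt n\,\eta_k\le f_k+f'_k$, the claim follows.

Suppose now that $\beta=1$ and $\mathcal P$ is finite-dimensional. We use the information bound of Yang and Barron [19]. Let $\bar p_m$ be the posterior mean of $p$ after $m$ observations. The triangle inequality for $H$ and the bound $H^2\le\mathrm{KL}$ give
$$E[H^2(p,p')\mid n=m]\le4E\,\mathrm{KL}(p\|\bar p_m).$$
By the chain rule, $\sum_{m=0}^NE\,\mathrm{KL}(p\|\bar p_m)$ is the mutual information between $p$ and $N+1$ observations. It is at most $E\,\mathrm{KL}(p^{\otimes(N+1)}\|Q)$ for any law $Q$.

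Take $Q$ to be the uniform mixture of the product laws over a $1/N$-net of $\mathcal P$ of polynomial size. By Lemma 3.2, the divergence is at most the logarithm of the size of the net plus $C$. This is $O(\log N)$. Another application of Lemma 3.2 gives
$$EZ\le\frac C{h_N}\sum_{m\le N}E[H^2(p,p')\mid n=m]=O(1).$$

*Step 2.* Put $V_k=v_{k^*+k}$ and $V'_k=v'_{k^*+k}$. We claim that $V_k-V'_k\to0$ in probability for each fixed $k$.

For $1\le k\le k^*$ we have $(t_k/t_{k^*})^\beta\le\theta^{k^*-k}t_k/t_{k^*}$. Lemma 3.2 therefore gives
$$\sum_{-k^*<k\le0}t_k(V)^\beta(V_k-V'_k)^2\le\frac{CZ}{nt_{k^*}}.$$
The right side is bounded in probability, by Step 1 and Lemma 3.1(1). Also $k^*\to\infty$ in probability, and each finite partial sum of $D_\beta$ is continuous. Every weak limit of the laws of $(V,V')$ is thus carried by $\{D_\beta<\infty\}$.

Next put $J=\lceil2a^{-1}\log N\rceil$. For any Borel set $E$, stationarity and Lemma 3.1(4) give
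$$P(V\in E)\le P(k^*>J)+\frac{CJ}{h_N}\nu(E)\le\frac1N+C\nu(E).$$
The same bound holds for $V'$. Both marginals of any weak limit are therefore at most $C\nu$, first on open sets and then, by regularity, on Borel sets.

Let $G$ be the set in the definition of $\beta$-separation. Every weak limit is carried by $(G\times G)\cap\{D_\beta<\infty\}$, which lies on the diagonal. Compactness proves the claim.

*Step 3.* Fix $d\ge1$ and put $m=k^*-d$. Let $E_d$ be the event that $m\ge1$ and all categories up to $m$ are observed. On $E_d$,
$$\pi_n(p)=t_m\,\psi(V_{1-d},\ldots,V_0),\qquad\pi_n(p')=t'_m\,\psi(V'_{1-d},\ldots,V'_0).$$
Here $\psi$ is determined by which of the categories $m+1,\ldots,k^*$ are observed. It is one of finitely many positive continuous functions on $[a,b]^d$. By Step 2, the ratio of the two values of $\psi$ tends to one in probability.

For the remaining factor, we have $t_m\ge(1-a)^{-d}t_{k^*}$ and $n\eta_m^2\le\theta^{-d}Z$. Hence
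$$\Big(\sqrt{t'_m/t_m}-1\Big)^2=\frac{\eta_m^2}{t_m}\le(1-a)^{\beta d}\,\frac Z{nt_{k^*}}.$$
Finally, parts (1) and (2) of Lemma 3.1 give, for every $x>0$,
$$\limsup_NP(E_d^c)\le\frac x{1-b}+\frac{C(1-a)^d}x.$$
Take $x=(1-a)^{d/2}$. Letting $N\to\infty$ and then $d\to\infty$ shows that $\pi_n(p')/\pi_n(p)\to1$ in probability. Since the loss is bounded, $\int R_N(\delta,p)\,\nu(dp)\to0$. ■
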